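\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage{framed}

\newcommand{\F}{\mathbb{F}}
\newcommand{\compl}[1]{\overline{#1}}
\DeclareMathOperator{\lind}{lind}
\DeclareMathOperator{\Span}{Span}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\title{NP-Completeness of Scalar Linear Index Coding over Finite Fields via Line Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebrahimi and Jafari Siavoshani \cite{EJ} proved that, for every fixed finite field $\F_q$ and every fixed $k\ge 2$, it is NP-complete to decide whether a digraph has a scalar linear index code of length $k$ over $\F_q$. Their argument passes through a family of universal digraphs and the dichotomy theorem of Barto, Kozik and Niven \cite{BKN}.

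We give a short proof that assumes only elementary linear algebra and the NP-completeness of graph colouring. It rests on one observation: the complement of the line digraph of a graph $X$ has such a code of length two exactly when $X$ can be coloured by the $q+1$ lines through the origin of $\F_q^2$. As by-products, we determine the scalar linear index of these digraphs from $\chi(X)$ and, for $k\ge2$, obtain a direct proof of the clique-number bound of \cite{EJ}.
\end{abstract}

\section{Introduction}\label{sec:intro}
In \emph{index coding}, a model due to Birk and Kol \cite{BK}, one broadcast must serve several receivers, each of which wants one message and already holds some of the others. A digraph $G$ records who holds what. The length of a shortest scalar linear code over $\F_q$ is denoted by $\lind_q(G)$, and it coincides with the minrank of $G$ over $\F_q$ \cite{BBJK}.

For undirected graphs, Peeters \cite{Peeters} showed that testing $\lind_q(G)\le k$ is easy for $k\le2$ and NP-complete from $k=3$ on. For digraphs, Dau, Skachek and Chee \cite{DSC} proved NP-completeness when $q=k=2$. They first characterise binary minrank two by what they call fair $3$-colourings, and then establish hardness in a separate step. The theorem for all $q$ and all $k\ge2$ is \cite[Theorem~6]{EJ}. There the question is translated, by a theorem of \cite{EJITW}, into the existence of a homomorphism to a digraph $\compl{H_k^q}$. Hardness then comes from the dichotomy for digraphs without sources and sinks \cite{BKN}, whose proof uses universal algebra.

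In this paper we prove the same theorem directly from the definition of a code. Given a graph $X$, we create a receiver for each ordered pair $uv$ of adjacent vertices, and withhold from it only its own message and the messages of the pairs $vw$. Codes of length two then yield $(q+1)$-colourings of $X$, and conversely. Isolated vertices take care of larger $k$. The proof needs no dichotomy theorem, intermediate colouring problem, gadget or case analysis, and the instance it produces does not depend on the field.

The ingredients have a history. Our instance is the complement of the \emph{line digraph} of Harary and Norman \cite{HN}. Harner and Entringer \cite{HE} and Poljak and R\"odl \cite{PR} related colourings of a line digraph to labellings of $X$ by incomparable sets; Lemma~\ref{lem:subspaces} and Theorem~\ref{thm:exact} below are subspace versions of their results. The use of the lines of $\F_q^2$ as $q+1$ colours is familiar from network coding \cite{LL}. Closest in method are Chawin and Haviv \cite{CH}, who use line digraphs to prove that minrank is hard to approximate, and who also label a vertex by the span of the vectors on its arcs \cite[Lemma~3.4]{CH}. They work with the underlying undirected graph, which leads to orthogonality conditions between subspaces, and for which the case $k=2$ is solvable in polynomial time. Our point is that when the directions are kept, the only condition left is incomparability.

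Section~\ref{sec:notation} fixes the terminology and Section~\ref{sec:formulation} recalls when a linear code can be decoded. Section~\ref{sec:main} contains the reduction, followed by the two by-products, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Problem Statement}\label{sec:notation}

\subsection{Notation and Preliminaries}
Graphs and digraphs are finite and have no loops. The complement $\compl{G}$ of a digraph $G$ has as edges the pairs $(i,j)\notin E(G)$ with $i\ne j$. Two subspaces are \emph{incomparable} if neither contains the other. A \emph{line} is a subspace of dimension one, so $\F_q^2$ has $(q^2-1)/(q-1)=q+1$ lines.

We write $\chi(X)$ for the chromatic number of an undirected graph $X$. For every fixed $r\ge3$, deciding whether $\chi(X)\le r$ is NP-complete. See \cite{GJS} for $r=3$; adding a vertex adjacent to all others takes the case $r$ to the case $r+1$.

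\subsection{Problem Statement}
Each vertex $i$ of a digraph $G$ is a receiver that wants a message $x_i\in\F_q$ and knows the messages $x_j$ with $(i,j)\in E(G)$. Thus $(i,j)\in E(\compl{G})$ means that $i$ neither wants nor knows $x_j$.

\begin{definition}
A \emph{scalar linear code} of length $k$ for $G$ is a family of vectors $c_i\in\F_q^k$, $i\in V(G)$. Its broadcast is $y=\sum_i x_ic_i$. The code is \emph{valid} if, for every receiver $i$, the broadcast and the messages known to $i$ always determine $x_i$. The least length of a valid code is $\lind_q(G)$.
\end{definition}

Since zero coordinates can be appended, $\lind_q(G)\le k$ holds exactly when there is a valid code of length $k$.

\section{An Equivalent Formulation of Validity}\label{sec:formulation}
The following criterion is standard (compare \cite{BBJK}).

\begin{lemma}\label{lem:decode}
A code $(c_i)$ for $G$ is valid if and only if, for every vertex $i$,
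\[
c_i\notin S_i\triangleq\Span\{c_j:(i,j)\in E(\compl{G})\}.
\]
\end{lemma}
\begin{proof}
After subtracting the terms it knows from $y$, receiver $i$ holds $x_ic_i+s$ for some $s\in S_i$. If $c_i\notin S_i$, this determines $x_i$. If instead $c_i=\sum_j\lambda_jc_j$, summed over the $j$ with $(i,j)\in E(\compl{G})$, take $x_i=1$, take $x_j=-\lambda_j$ for these $j$, and set the other messages to zero. Receiver $i$ cannot distinguish this input from the all-zero input.
\end{proof}

\section{Main Results}\label{sec:main}
The first two subsections prove the NP-completeness theorem. The last two contain the by-products, which play no part in that proof.

\subsection{Properties of the Digraph $G_X$}

\begin{framed}
\begin{construction}[Digraph $G_X$]
Let $X$ be an undirected graph. The vertices of $G_X$ are the ordered pairs $uv$ of adjacent vertices of $X$. The edges of the complement $\compl{G_X}$ are all pairs of the form $(uv,vw)$, where $w=u$ is allowed.
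\end{construction}
\end{framed}

\begin{lemma}\label{lem:subspaces}
We have $\lind_q(G_X)\le k$ if and only if there are subspaces $U_v\subseteq\F_q^k$, $v\in V(X)$, such that $U_u$ and $U_v$ are incomparable whenever $u$ and $v$ are adjacent.
\end{lemma}
\begin{proof}
Given a valid code of length $k$, put
\[
U_v=\Span\{c_{vw}: w\text{ is adjacent to }v\}.
\]
For adjacent $u,v$ we have $S_{uv}=U_v$, so Lemma~\ref{lem:decode} gives $c_{uv}\in U_u\setminus U_v$. Likewise $c_{vu}\in U_v\setminus U_u$.

Conversely, given the subspaces, choose $c_{uv}\in U_u\setminus U_v$ for every vertex $uv$ of $G_X$. Every $c_{vw}$ lies in $U_v$, so $S_{uv}\subseteq U_v$. Hence $c_{uv}\notin S_{uv}$, and the code is valid.
\end{proof}

\subsection{Computational Complexity}

\begin{theorem}[{\cite[Theorem~6]{EJ}}]\label{thm:main}
Fix any prime power $q$ and any integer $k\ge2$. Then the problem below is NP-complete.
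\begin{framed}
\begin{tabular}{r p{5.5cm}}
Instance: & A digraph $G$.\\
Question: & Is $\lind_q(G)\le k$?
\end{tabular}
\end{framed}
\end{theorem}
\begin{proof}
The problem is in NP, because the condition of Lemma~\ref{lem:decode} can be checked by Gaussian elimination.

Two subspaces of $\F_q^2$ are incomparable exactly when they are distinct lines, and there are $q+1$ lines. Isolated vertices of $X$ may be given any line. So Lemma~\ref{lem:subspaces} says that
\[
\lind_q(G_X)\le2\iff\chi(X)\le q+1.
\]
Since $q+1\ge3$ and $G_X$ can be built in polynomial time, this proves hardness for $k=2$.

To pass from $k$ to $k+1$, let $G'$ be $G$ together with a new isolated vertex $z$. It suffices to check that
\[
\lind_q(G)\le k\iff\lind_q(G')\le k+1.
\]
A valid code for $G$ extends to $G'$ by sending $x_z$ as one more symbol. Conversely, take a valid code of length $k+1$ for $G'$. The vectors $c_i$ with $i\in V(G)$ span $S_z$, which misses $c_z$ and so has dimension at most $k$. Written in a basis of $S_z$, they satisfy the condition of Lemma~\ref{lem:decode} for $G$, since deleting $z$ can only shrink each $S_i$.
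\end{proof}

The last step is a case of the folklore additivity of minrank over components \cite[Lemma~IV.2]{DSC}. If $X$ has an edge, then $\lind_q(G_X)\ge2$ by Lemma~\ref{lem:subspaces}. The same reduction therefore shows that the question ``is $\lind_q(G)=k$?'' is NP-hard for every fixed $q$ and $k\ge2$.

\subsection{The Exact Value of $\lind_q(G_X)$}
Let $w_q(k)$ be the largest number of pairwise incomparable subspaces of $\F_q^k$. By the subspace form of Sperner's theorem (see \cite{Engel}), it equals the number of subspaces of dimension $\lfloor k/2\rfloor$. We use Dilworth's theorem \cite{Dilworth}: a finite partially ordered set whose largest antichain has $w$ elements can be partitioned into $w$ chains.

\begin{theorem}\label{thm:exact}
For every graph $X$, prime power $q$ and integer $k\ge1$,
\[
\lind_q(G_X)\le k\iff\chi(X)\le w_q(k).
\]
\end{theorem}
\begin{proof}
If $\chi(X)\le w_q(k)$, use pairwise incomparable subspaces as colours and apply Lemma~\ref{lem:subspaces}. Conversely, take subspaces $U_v$ as in that lemma. Partition all subspaces of $\F_q^k$ into $w_q(k)$ chains and colour $v$ by the chain containing $U_v$. Adjacent vertices have incomparable subspaces, so they receive different colours.
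\end{proof}

Since $w_q(k)\ge q+1\ge3$ for $k\ge2$, this gives a second proof of hardness, in which the single map $X\mapsto G_X$ serves for all $q$ and all $k\ge2$.

\subsection{A Lower Bound}
Lemma~\ref{lem:decode} also gives the clique-number bound of \cite{EJ} without the digraphs $H_k^q$. The two ideas, averaging over a symmetric family and splitting $q+1$ objects into halves, come from \cite[Theorem~4 and Lemma~3]{EJ}; we apply them directly to the code. Let $|G|$ be the number of vertices of $G$, and let $\omega(G)$ be the largest size of a vertex set that spans no edge of $\compl{G}$.

\begin{theorem}\label{thm:lower}
If $k\ge2$ and $G$ is a nonempty digraph with $\lind_q(G)\le k$, then
\[
\frac{|G|}{\omega(G)}\le\frac{4(q^k-1)}{q^2-1}.
\]
\end{theorem}
\begin{proof}
Take a valid code of length $k$. By Lemma~\ref{lem:decode}, each $S_i$ lies in a hyperplane $P_i$ (a subspace of dimension $k-1$) that misses $c_i$. Choose a subspace $W$ of dimension $k-2$ uniformly at random. It lies in $q+1$ of the $(q^k-1)/(q-1)$ hyperplanes, so by symmetry $W\subset P_i$ with probability $p=(q^2-1)/(q^k-1)$.

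Independently, paint each hyperplane red or blue by its own fair coin. Keep the vertex $i$ if $W\subset P_i$, the hyperplane $P_i$ is red, and the different hyperplane $W+\F_qc_i$ is blue. This happens with probability $p/4$. If $i$ and $j$ were both kept and $(i,j)\in E(\compl{G})$, then $c_j\in P_i$, and $P_i=W+\F_qc_j$ would be both red and blue. So at most $\omega(G)$ vertices are kept, and taking expectations gives $p|G|/4\le\omega(G)$.
\end{proof}

For $k\ge2$ this improves the bound on $|G|/\omega(G)$ in \cite[Corollary~2]{EJ} by a factor of $q/(q-1)$.

\section{Conclusion}\label{sec:conclusion}
The complement of the line digraph of a graph $X$ has a scalar linear index code of length $k$ over $\F_q$ exactly when adjacent vertices of $X$ can be given incomparable subspaces of $\F_q^k$. In dimension two this is ordinary colouring with $q+1$ colours. The NP-completeness theorem of \cite{EJ}, for every fixed finite field and every fixed $k\ge2$, therefore follows in a few lines from that of graph colouring.

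\end{document}
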